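# The Memory Cost of Temporal Label Propagation: Tight Bounds for Deterministic Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal Label Propagation (Wagner et al., 2018) labels a stream of $n$ points with a stated memory bound of $O(\tau^2\log(n\omega)+(n_l+\tau)\log\chi)$ bits. Here $\tau$ is the window length, $\omega$ the ratio of the extreme similarities, $\chi$ the domain size, and $n_l$ the number of labeled points. We determine how far this can be improved. Computing the same labels deterministically to additive error $\varepsilon\le1/3$ takes
$$\Theta\Big(\tau^2\log\frac{\min\{n,\omega\}}{\varepsilon}+(n_l+\tau)\log\chi\Big)$$
bits for a worst-case similarity measure. This holds for $\tau\ge3$ and $n_l\ge 2$, provided that $n,\omega,\chi$ exceed a fixed polynomial in $\tau+n_l$ and $n\ge\mathrm{poly}(\tau)\log(\omega/\varepsilon)$.

For $n\ge\mathrm{poly}(\tau)$, a deterministic algorithm needs $\Omega(\tau^2\log n)$ bits merely to tell labels below $0.01$ from labels above $0.99$. This is so even with two labeled examples and a Gaussian kernel of suitable bandwidth in the plane. For fixed $\tau\ge 3$, exact labels require $\Omega(n)$ bits.

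## 1. Introduction

A learner that watches a long stream must discard almost all of it, although the discarded points may be what connects a new point to a labeled example. Wagner, Guha, Kasiviswanathan and Mishra (2018) addressed this difficulty with Temporal Label Propagation (TLP). They connect each point to the labeled examples and to its $\tau$ unlabeled predecessors, and classify it by the harmonic solution of (Zhu et al., 2003). The history is folded into a weighted clique on $\tau+2$ nodes.

The clique has about $\tau^2$ weights, and their analysis allots $O(\log(n\omega))$ bits to each. Both factors look open to improvement. Dense graphs can often be sparsified, and a classifier that only compares a label with $1/2$ seems to have little use for precise weights. Wagner et al. close by asking whether approximate short-circuit graphs can help in dynamic semi-supervised learning.

**Problem Statement.** *How many bits must an algorithm keep between arrivals in order to report, within $\varepsilon$, the harmonic value of each new point in the temporal vicinity graph?*

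**Our Results.** We answer this up to a constant factor for deterministic algorithms, in the parameter range given in the abstract (Theorem 5.5). At constant error, $\log(n\omega)$ can be lowered to $\log\min\{n,\omega\}$, and nothing else can be saved. In particular, the bound stated for TLP is optimal when $n$ and $\omega$ are polynomially related.

The two main lower bounds use only two labeled examples and $O(\tau)$ distinct points of the plane. They hold for a Gaussian kernel of suitable bandwidth.

- For $n\ge\mathrm{poly}(\tau)$, deterministic algorithms need $\Omega(\tau^2\log n)$ bits even if they may misclassify every point whose harmonic value lies in $(0.01,0.99)$ (Theorem 5.2).
- For $n,1/\varepsilon\ge\mathrm{poly}(\tau)$, error $\varepsilon$ requires $\Omega(\min\{\tau^2\log(1/\varepsilon),\,n/\tau^4\})$ bits. This also applies to randomized algorithms that fail on each point with probability at most $\tau^{-3}$ (Theorem 5.3).

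We make no claim about randomized algorithms at constant error.

**Our Techniques.** We interleave the trajectories of $\tau$ particles in the plane. Each trajectory acts as a wire, and a close approach of two particles acts as a resistor between their wires. A stream can thus build a circuit and later measure it.

For the first bound, the resistors count the entries of a sequence of sign vectors. We show that a small deterministic memory confuses a sequence close to $U,U,\dots,U$ with one close to $-U,-U,\dots,-U$. The proof alters a random sequence at $\Theta(\log n)$ time scales without changing the final memory state. For the second bound, we place many circuits in series and show that each remains visible through all the later ones.

### 1.1. Related Work

Other approaches to semi-supervised learning on streams quantize the points (Valko et al., 2010), sparsify the whole graph (Calandriello et al., 2026), or learn the graph along the way (Moon & Shin, 2026). We know of no published lower bound for the problem that TLP solves. Lower bounds for sketching Laplacian quadratic forms (Andoni et al., 2016) concern energies rather than values at individual nodes. Reading a network from boundary measurements is a classical theme (Curtis et al., 1998).

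The closest lower bounds concern deterministic approximate counting. Ajtai et al. (2022) proved that one counter with constant relative error needs $\Omega(\log n)$ bits. Wang (2024) proved that $k$ parallel counters need $\Omega(k\log n)$ bits when $n\ge3k$ and *every* count must be accurate within $n/3$. This does not suffice for our reduction, where a label averages $\Theta(\tau)$ counters and one wrong counter moves it by only $O(1/\tau)$. Lemma 5.1 makes almost all counters almost maximally ambiguous on a single pair of inputs.

Adding information costs across time scales is an idea used by Braverman et al. (2020) and Braverman & Zamir (2025). We combine it with the usual cut-and-paste property of streaming algorithms and a coupling inequality of Marton (1986). Our upper bound adds two standard devices to TLP: overlapping restarts, and rounding with small relative error (cf. O'Cinneide, 1993).

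## 2. Preliminaries

**Notation.** Graphs are undirected and weighted. The Laplacian of $\mathcal G$ is $G$, so $(G\varphi)(x)=\sum_yw_{xy}(\varphi(x)-\varphi(y))$. A function $\varphi$ is *harmonic* at $x$ if this sum vanishes. Its *energy* is $\varphi^\top G\varphi$. The *harmonic solution* $f$ agrees with the given labels in $\{0,1\}$ and is harmonic at all unlabeled nodes. Logarithms are binary, and $[m]=\{1,\dots,m\}$.

**Temporal Vicinity.** Fix a domain $\mathbb X$ with $|\mathbb X|\le\chi$ and a symmetric function $\mathrm{Sim}:\mathbb X^2\to\mathbb R_{>0}$ whose extreme values have ratio at most $\omega$. The temporal vicinity graph has one node per arrival. Each arrival is joined to the $\tau$ latest unlabeled arrivals and to all earlier labeled ones, with weights given by $\mathrm{Sim}$.

**The Model.** Streams have at most $n$ points, at most $n_l$ of them labeled. Once a label has appeared, the algorithm must answer each unlabeled arrival $x$ with a number within $\varepsilon$ of $f(x)$, computed in the graph of the stream so far.

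The algorithm knows the parameters and $\mathrm{Sim}$. Its *memory* is the maximum number of bits it keeps between arrivals. Let $S^*(\tau,n,\omega,\chi,n_l,\varepsilon)$ be the least memory of a deterministic algorithm, maximized over $(\mathbb X,\mathrm{Sim})$. Throughout, $\tau\ge3$ and $n_l\ge2$.

### 2.1. Electric Networks

We use the maximum principle, and the fact that a function harmonic on a set minimizes energy given its values outside the set (Doyle & Snell, 1984).

**Green's Functions.** For an unlabeled node $x$, let $g_x$ vanish at the labeled nodes and satisfy $(Gg_x)(y)=\mathbf 1[y=x]$ at unlabeled $y$. This is the potential of a unit current from $x$ to the labeled nodes. Hence $0\le g_x\le g_x(x)$ and $g_x(x)\ge1/\deg(x)$, and no edge carries current greater than $1$.

Suppose that connected graphs $\mathcal G,\mathcal G'$ have the same nodes and labels. Then
$$f(x)-f'(x)=g_x'^{\top}G'(f-f')=g_x'^{\top}(G'-G)f,\tag{1}$$
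because $g_x'^\top G'f'=g_x'^\top Gf=0$.

**Short-Circuiting.** Let $H$ be the Schur complement of $G$ onto a terminal set $V_t$ that contains the labeled nodes. It is again a Laplacian, and
$$H(\varphi|_{V_t})=(G\varphi)|_{V_t}\quad\text{whenever $\varphi$ is harmonic outside $V_t$.}\tag{2}$$
Thus a subgraph that meets the remaining edges only at terminals can be replaced by its Schur complement. This preserves the harmonic solution and the Green's functions on the surviving nodes (cf. Wagner et al., 2018, Theorem 4.1).

Eliminating one node $z$ is the *star-mesh transform*. It adds $w_{xz}w_{yz}/\deg(z)$ to each $w_{xy}$ with $x\ne y$, and increases no degree.

## 3. The Streaming Algorithm

We begin with the saving that is possible. Weights need only small relative error, so a large $\omega$ costs little. Also, each new point has an edge to a labeled node, which limits the influence of the distant past. So a large $n$ costs little when $\omega$ is small.

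**Algorithm: TLP with rounding and restarts**

*Parameters.* $\Lambda=\min\{n,\ \tau+\lceil2\tau^3\omega/\varepsilon\rceil\}$ and $\delta=\varepsilon/\big(2(2\Lambda+n_l)(\tau+2)^2\big)$. Scale $\mathrm{Sim}$ into $[1,\omega]$.

1. Store all labeled points. For $c=0,1,\dots$, start a new copy just before unlabeled point number $c\Lambda+1$, and give it the labeled points seen so far. Discard it after unlabeled point number $(c+2)\Lambda$.
2. Each copy keeps a graph on its last $\tau$ unlabeled points and one node per class, with no edge between the two class nodes. On an arrival it adds the new edges. If it now has $\tau+1$ unlabeled nodes, it eliminates the oldest by a star-mesh transform.
3. Each copy then rounds its nonzero weights up to integer powers of $e^\delta$.
4. Report the harmonic value of the new point in the oldest live copy.

**Theorem 3.1.** *If $0<\varepsilon\le1/3$ and $\log\omega\le n$, the algorithm has error at most $\varepsilon$ and memory*
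$$O\Big(\tau^2\log\frac{\tau n_l\min\{n,\omega\}}\varepsilon+(n_l+\tau)\log\chi\Big).$$

The proof is in Appendix A.

## 4. Circuits in the Plane

Both main lower bounds use the following construction. For an integer $N$ and $\kappa\in[6,\infty]$, let
$$\mathbb X_\tau=\{4,\dots,4\tau+8\}\times\{0,1,2,3\},\qquad \beta=N^{-3},\qquad \mathrm{Sim}_{N,\kappa}(x,y)=\beta^{\min\{\|x-y\|^2,\kappa\}}.$$
With $\kappa=\infty$ this is a Gaussian kernel. With $\kappa=6$ it is the same kernel clipped from below, and $\omega=N^{18}$.

**Wires.** Put $p_a=(4a,0)$ for $a\in[\tau+2]$. A *circuit stream* starts with $p_{\tau+1}$ labeled $0$ and $p_{\tau+2}$ labeled $1$. It continues in *rounds* of $\tau$ unlabeled points. The $a$th point of each round belongs to *wire* $a$.

**Phases.** The rounds are grouped into *phases*. A phase is specified by a nonempty list $\Gamma$ of pairs $(a,b)$, with $a\in[\tau]$ and $b\in[\tau+2]\setminus\{a\}$.

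1. The phase opens with four rounds, in which every wire $a$ visits $p_a+(1,2)$, $p_a+(0,2)$, $p_a+(0,1)$ and $p_a$.
2. Each pair $(a,b)$ then takes $14\tau$ rounds. Moving one unit per round, wire $a$ rises to height $3$, travels to $p_b+(0,3)$, and descends to $p_b+(0,2)$. It immediately retraces its route and waits at $p_a$. Every other wire $c$ stays at $p_c$. The trip takes at most $8\tau+16\le14\tau$ rounds.

To *read wire $i$*, we end the last phase with the additional points $p_1,\dots,p_i$ and take the last answer of the algorithm.

**Edges.** A point is adjacent to the preceding and the following point of each wire, and to both labeled points. Its edges are of four kinds.

| Edge | Weight |
|---|---|
| Consecutive points of a wire within a phase | at least $\beta$ |
| *Contact* between $p_b+(0,2)$ and $p_b$ during a trip $(a,b)$ | $\beta^4$ |
| Consecutive points of a wire in different phases | $\beta^5$ |
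| Any other edge (its length is at least $3$) | at most $\beta^6$ |

A pair $(a,b)$ creates two contacts if $b\le\tau$, and one otherwise. Let $L_\Gamma$ be the Laplacian on $[\tau+2]$ with one unit edge per contact. The next lemma says that a phase behaves like this ideal circuit.

**Lemma 4.1.** *Let $\mathcal G$ be the graph of a circuit stream whose last phase $\Gamma$ satisfies $50\tau^3|\Gamma|\le N$, and put $\zeta=6/N$. Let $x_a$ be the last point of wire $a$, and let $x_{\tau+1},x_{\tau+2}$ be the labeled nodes. Suppose that $|\varphi|\le1$ everywhere, and that $\varphi$ is harmonic at all points of the last phase except possibly $x_1,\dots,x_\tau$. Write $\hat\varphi_a=\varphi(x_a)$. Then for each $a\in[\tau]$:*

1. *$|\varphi(x)-\hat\varphi_a|\le\zeta$ for every point $x$ of wire $a$ in the last phase.*
2. *$|\beta^{-4}(G\varphi)(x_a)-(L_\Gamma\hat\varphi)_a|\le\zeta$.*

The proof is in Appendix B.

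## 5. Lower Bounds

### 5.1. The Cost of a Long Stream

If the clique of TLP had to be rounded only once, $O(\log\tau)$ significant bits per weight would give constant error. To obtain a factor $\log n$, we use the fact that the algorithm must compress after every arrival.

For a sequence $y=(y_1,\dots,y_T)$ in $\{\pm1\}^k$ and a vector $U\in\{\pm1\}^k$, let $\mathrm{dist}(y,U)$ be the fraction of pairs $(t,c)$ with $y_t(c)\ne U(c)$.

**Lemma 5.1.** *Let $h\ge4$ be an integer, let $d\ge1$ be odd, and let $T=h^{2d}$. Consider a deterministic program that reads $T$ vectors from $\{\pm1\}^k$ and has at most $2^S$ states at each time. Its transitions may depend on the time. If $S\le kd/h^3$, then there are $U\in\{\pm1\}^k$ and two inputs $y,y'$ with the same final state such that*
$$\mathrm{dist}(y,U)+\mathrm{dist}(y',-U)\le44h^{-1/3}.$$

The idea is to let each input be the coordinatewise majority of $d$ random vectors, one per time scale. The program cannot remember much about most of them. At each scale we can therefore resample these vectors to resemble a common target, while preserving the state at selected times. The resampled intervals fit together into one execution, whose inputs mostly resemble the majority of the targets.

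Encoding $k=\Theta(\tau^2)$ coordinates as contacts gives the following.

**Theorem 5.2.** *For each $\gamma\in(0,1/2)$ there are $c_\gamma,C_\gamma>0$ such that the following holds for $N\ge C_\gamma\tau^{10}$ and $\kappa\in[6,\infty]$. Consider streams of length at most $N$ over $(\mathbb X_\tau,\mathrm{Sim}_{N,\kappa})$ with two labeled points. A deterministic algorithm that outputs $0$ whenever $f(x)\le\gamma$, and $1$ whenever $f(x)\ge1-\gamma$, needs at least $c_\gamma\tau^2\log N$ bits.*

Both statements are proved in Appendix C. For the Gaussian kernel itself $\log\omega=O(\tau^2\log N)$, so Theorem 3.1 gives a matching upper bound.

### 5.2. The Cost of Precision

The next bound keeps the kernel fixed as $\varepsilon\to0$. The unwanted edges of Section 4 can then move a label by far more than $\varepsilon$, so comparison with an ideal circuit is not enough. We instead compare two streams through an exact identity for their Schur complements. Each phase stores $\Theta(\tau^2\log\tau)$ bits, and shrinks earlier differences by at most a factor $\mathrm{poly}(\tau)$.

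**Theorem 5.3.** *There is an absolute constant $C_1$ with the following property. Let $N=50\tau^6$, $\kappa\in[6,\infty]$, $n\ge2N$ and $0\le\varepsilon\le\tau^{-C_1}$. On streams of length at most $n$ over $(\mathbb X_\tau,\mathrm{Sim}_{N,\kappa})$ with two labeled points, error $\varepsilon$ requires*
$$\Omega\big(\min\{\tau^2\log(1/\varepsilon),\ n/\tau^4\}\big)$$
*bits. This holds also for randomized algorithms in which each answer fails with probability at most $\tau^{-3}$.*

The proof is in Appendix D. By taking medians of independent copies, the bound extends to failure probability $1/3$ with a loss of $O(\log\tau)$.

The case $\varepsilon=0$ shows that, for fixed $\tau$, exact labels need memory linear in $n$. The logarithmic bit bound in (Wagner et al., 2018, Theorem 5.3) must therefore be read as a statement about finite precision. Theorem 3.1 supplies a corresponding error guarantee.

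### 5.3. The Tight Bound

It remains to account for the stored points.

**Proposition 5.4.** *Let $M=\tau+n_l$. If $n>M$, $\chi\ge M^3$ and $\omega\ge(100M)^3$, then $S^*=\Omega(M\log\chi)$ for every $\varepsilon\le1/3$.*

Together, these results determine $S^*$.

**Theorem 5.5.** *There is an absolute constant $C$ such that, whenever $\tau\ge3$, $n_l\ge2$, $0<\varepsilon\le1/3$,*
$$\min\{n,\omega,\chi\}\ge(\tau+n_l)^C\quad\text{and}\quad n\ge\tau^C\log(\omega/\varepsilon),$$
*we have, with absolute implied constants,*
$$S^*=\Theta\Big(\tau^2\log\frac{\min\{n,\omega\}}\varepsilon+(n_l+\tau)\log\chi\Big).$$

Both proofs are in Appendix E.

## 6. Conclusion and Future Work

In the range of Theorem 5.5, a rounded short-circuit graph is an optimal deterministic summary of the stream. No deterministic sparsification or quantization can avoid quadratic memory in the worst case, even for classification with a wide margin.

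We have not optimized the exponent $C$, and the theorem does not cover values of $\omega$ that are small compared with $\tau$. Our wires also use the second dimension to pass one another. It would be interesting to know whether quadratic memory is necessary for the Gaussian kernel on the line.

## A. Proof of Theorem 3.1

**Restarts.** Number the unlabeled points $x_1,\dots,x_m$, where $x_m$ is the new point. Without rounding, the answering copy computes the harmonic solution $f'$ of the graph with $x_1,\dots,x_a$ deleted. Either $a=0$, and there is no error, or
$$\ell:=m-a-\tau\ge\Lambda-\tau\ge2\tau^3\omega/\varepsilon.$$

In the latter case, take the subgraph of $\mathcal G$ on the unlabeled points and join $x_m$ to a ground node by a unit edge. Let $\varphi$ be $1$ on $x_1,\dots,x_{a+\tau}$, zero at the ground, and harmonic elsewhere in this graph.

Extend $\varphi$ by zero to the labeled nodes of $\mathcal G$. Since $\varphi\ge0$ and $x_m$ has weight at least $1$ to the labeled nodes, $(G\varphi)(x_j)\ge0$ for $j>a+\tau$. At these nodes $f-f'$ is harmonic. At their remaining neighbors $|f-f'|\le\varphi$. The maximum principle gives $|f(x_m)-f'(x_m)|\le\varphi(x_m)$.

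Now $\varphi(x_m)$ is the current into the ground under a unit voltage, so it equals the energy of $\varphi$ in the auxiliary graph. Compare $\varphi$ with the function that falls linearly from $1$ at index $a+\tau$ to $0$ at index $m$. At most $\ell\tau$ edges contribute to its energy, each at most $\omega(\tau/\ell)^2$. Hence $\varphi(x_m)\le\tau^3\omega/\ell\le\varepsilon/2$.

**Rounding.** By (1), the derivative of a harmonic value $f(x)$ with respect to $\ln w_{yz}$ is
$$-w_{yz}\big(g_x(y)-g_x(z)\big)\big(f(y)-f(z)\big),$$
which is at most $1$ in absolute value.

Fix an output time. At each earlier moment, consider the stored graph of the answering copy together with all edges that will arrive by the output time. Star-mesh transforms do not change the final harmonic value in this graph, since an eliminated node receives no further edges. Rounding one weight changes the value by at most $\delta$. There are at most $(2\Lambda+n_l)(\tau+2)^2$ roundings, so their total effect is at most $\varepsilon/2$.

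**Memory.** Any two points in the window are adjacent in the original graph, and each is adjacent to every labeled point seen so far. So all nonzero stored weights are at least $1$. An unlabeled node receives original edges of total weight at most $(2\tau+n_l)\omega$, and all the roundings inflate its degree by a factor less than $2$.

A weight therefore takes $O(\log(\delta^{-1}\log(\tau n_l\omega)))$ bits. Since $\Lambda=O(\tau^3\min\{n,\omega\}/\varepsilon)$ and $\log\omega\le\min\{n,\omega\}$, this is $O(\log(\tau n_l\min\{n,\omega\}/\varepsilon))$. At most two copies are live. The points take $O((n_l+\tau)\log\chi)$ bits, and the restart counter takes $O(\log\Lambda)$. ∎

## B. Proof of Lemma 4.1

The last phase has at most $\tau(5+14\tau|\Gamma|)\le16\tau^2|\Gamma|$ points, each with at most $2\tau+2\le3\tau$ neighbors. So at most $N$ edges touch it.

Replace $\varphi$ by $\hat\varphi_a$ on the part of each wire $a$ in this phase. This changes only values at which $\varphi$ is harmonic, so it cannot decrease the energy. After the replacement, the edges touching the phase have energy at most $4N\beta^4$.

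Wire edges within the phase have weight at least $\beta$. The squared differences of $\varphi$ across them therefore sum to at most $4N\beta^3$. By Cauchy–Schwarz along wire $a$,
$$|\varphi(x)-\hat\varphi_a|\le2N\beta^{3/2}\le2N\beta\le\zeta.$$

For item 2, sum $\beta^{-4}(G\varphi)(x)$ over the points of wire $a$ in the phase. By harmonicity the sum is $\beta^{-4}(G\varphi)(x_a)$. Edges between these points cancel. Each contact contributes its term in $(L_\Gamma\hat\varphi)_a$ up to an error of $4N\beta$. Every other edge contributes at most $2\beta$ in absolute value. The total error is at most $4N^2\beta+2N\beta\le\zeta$. ∎

## C. Proofs for Section 5.1

### C.1. Proof of Lemma 5.1

We write $\mathrm{Ent}$ for entropy and $I$ for mutual information, both in bits. We use the following consequence of Marton's inequality (1986). Any random $\sigma\in\{\pm1\}^k$ can be coupled with a uniform $Z\in\{\pm1\}^k$ so that their expected Hamming distance is at most $\sqrt{k(k-\mathrm{Ent}(\sigma))}$.

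**Seeds.** Put $B=h^2$. For each level $j\in[d]$, partition $[T]$ into $B^j$ intervals of length $m_j=B^{d-j}$, called *blocks*. Let $J_j(t)$ be the level-$j$ block containing $t$. Order all blocks by left endpoint, with longer blocks first in case of a tie.

A *seed* $W$ assigns a vector $W(J)\in\{\pm1\}^k$ to every block $J$. It defines the input
$$y_t(W)=\operatorname{sign}Y_t(W),\qquad Y_t(W)=\sum_{j=1}^dW(J_j(t)).$$
No coordinate of $Y_t$ is zero, since $d$ is odd. Let $s_t(W)$ be the state after the first $t$ of these vectors.

Write $W_{<J}$ for the values on the blocks that precede $J$. It includes the values on all blocks that strictly contain $J$, and it determines $s_{\min J-1}(W)$.

**The construction.** Draw a uniform seed $W^0$ and independent uniform targets $Z_1,\dots,Z_d\in\{\pm1\}^k$. In stage $j$ we define a random seed $W^j_t$ for every time $t$. We also define a deterministic partition $\mathcal P_j$ of $[T]$ into intervals, called *pieces*, such that all times in a piece have the same seed. Initially $W^0_t=W^0$ and $\mathcal P_0=\{[T]\}$. Stages before $j$ do not use $Z_j$.

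In stage $j$, set
$$\iota_j(t)=I\big(W(J);\,s_t(W)\mid W_{<J},Z_{<j}\big),\qquad\text{where }W=W^{j-1}_t,\ J=J_j(t).$$
Call a level-$j$ block *intact* if it lies in one piece of $\mathcal P_{j-1}$. For each intact block $J$, with seed $W$, do the following using fresh randomness.

1. Among the last $\lceil m_j/h\rceil$ times of $J$, choose a *cut* $b_J$ that minimizes $\iota_j$. This choice depends only on distributions.
2. Put $\Xi=(W_{<J},Z_{<j},s_{b_J}(W))$. For each value of $\Xi$, fix a Marton coupling of the conditional law of $W(J)$ with the uniform law. Draw $\sigma$ from the coupling for the observed $\Xi$, conditioned on its uniform component being $Z_j$.
3. Draw $W'$ from the law of $W$ conditioned on the observed $\Xi$ and on $W(J)=\sigma$.
4. Set $W^j_t=W'$ for all $t\in J$ with $t\le b_J$. Call these pairs $(t,j)$ *steered*.

All other times keep their seeds. Obtain $\mathcal P_j$ by splitting $\mathcal P_{j-1}$ at the boundaries of the level-$j$ blocks and just after the cuts. Then $|\mathcal P_j|\le B^j+\sum_{i\le j}B^i\le3B^j$.

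**Two invariants.** The target $Z_j$ is uniform and independent of $\Xi$. So, given $\Xi$, the vector $\sigma$ has the conditional law of $W(J)$, and $W'$ has the conditional law of $W$. Since $\Xi$ includes $Z_{<j}$, the pairs $(W',Z_{<j})$ and $(W,Z_{<j})$ have the same law. Consequently,
$$(W^l_t,Z_{\le j})\text{ has the same law as }(W^j_t,Z_{\le j})\qquad(0\le j\le l\le d).\tag{3}$$
In particular, every $W^l_t$ is uniform.

Next, $W$ and $W'$ give the same states at times $\min J-1$ and $b_J$. By induction on $j$, we have $s_t(W^j_t)=s_t(W^j_{t+1})$ for $t<T$, and $s_T(W^j_T)=s_T(W^0)$. Hence the spliced input
$$y^*_t=y_t(W^d_t),\qquad t\in[T],$$
ends in the state $s_T(W^0)$. This state is independent of the targets. We now show that $y^*$ is nevertheless close to their majority.

**Most pairs are steered.** At most $3B^{j-1}$ blocks of level $j$ are not intact. In an intact block, fewer than $m_j/h$ times follow the cut. So the fraction of unsteered pairs is at most $3/B+1/h\le2/h$.

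**Information in the states.** Fix $t$. By (3), all the $\iota_j(t)$ can be computed from $W=W^d_t$. Put $F_j=(W_{<J_j(t)},Z_{<j})$ for $j\le d$, and $F_{d+1}=(W,Z_{\le d})$. Then $F_{j+1}$ determines both $F_j$ and $W(J_j(t))$, so
$$\iota_j(t)\le\mathrm{Ent}(s_t(W)\mid F_j)-\mathrm{Ent}(s_t(W)\mid F_{j+1}).$$
Thus $\sum_j\iota_j(t)\le S$. The choice of cuts gives $m_j\iota_j(b_J)\le h\sum_{t\in J}\iota_j(t)$, and therefore
$$\sum_j\ \sum_{J\text{ intact at level }j}m_j\,\iota_j(b_J)\le hTS\le kdT/h^2.\tag{4}$$

**Information in the earlier targets.** For an intact level-$j$ block $J$ with seed $W$, put
$$\alpha_J=I\big(W(J);Z_{<j}\mid W_{<J}\big)=\sum_{i<j}I\big(W(J);Z_i\mid W_{<J},Z_{<i}\big).$$
The block lies in one piece $P$ of $\mathcal P_i$. By (3), the $i$th term can be computed from the stage-$i$ seed $W^i_P$ of that piece. For this seed, the chain rule shows that such terms sum over all blocks to $I(W^i_P;Z_i\mid Z_{<i})\le k$. Hence
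$$\sum_{J\text{ intact at level }j}m_j\,\alpha_J\le m_jk\sum_{i<j}3B^i\le4kT/h^2.\tag{5}$$

**Correlation with the targets.** Let $V=\sum_jZ_j$ and
$$c_{ij}=\sum_t\mathbb E\big\langle W^d_t(J_i(t)),Z_j\big\rangle.$$
By (3), we may replace $W^d_t$ by $W^j_t$ in this expression. There are three cases.

*Case $i<j$.* Stage $j$ does not change the value on $J_i(t)$. This value is therefore independent of $Z_j$, and $c_{ij}=0$.

*Case $i=j$.* Unsteered pairs contribute zero, again by independence. For an intact block put $D_J=\alpha_J+\iota_j(b_J)$. Since $W(J)$ is uniform and independent of $W_{<J}$, we have $\mathrm{Ent}(W(J)\mid\Xi)=k-D_J$. By Marton's and Jensen's inequalities, a steered pair in $J$ contributes at least $k-2\sqrt{kD_J}$.

By (4) and (5), the sum of $D_{J_j(t)}$ over all steered pairs is at most $5kdT/h^2$. Cauchy–Schwarz gives
$$\sum_jc_{jj}\ge kdT\Big(1-\frac2h-\frac{2\sqrt5}h\Big)\ge kdT\Big(1-\frac7h\Big).$$

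*Case $i>j$.* The seed of a piece $P\in\mathcal P_j$ is uniform, so
$$\mathbb E\Big\|\sum_{t\in P}W^j_P(J_i(t))\Big\|^2=k\sum_{J\text{ at level }i}|J\cap P|^2\le km_i|P|.$$
Two applications of Cauchy–Schwarz give
$$|c_{ij}|\le k\sum_{P\in\mathcal P_j}\sqrt{m_i|P|}\le k\sqrt{3B^jm_iT}=\sqrt3\,kT\,h^{j-i}.$$
These terms sum over all $i>j$ and all $j$ to at most $3kdT/h$.

Altogether, $\sum_t\mathbb E\langle Y_t(W^d_t),V\rangle\ge kdT(1-10/h)$. Both $Y_t(W^d_t)$ and $V$ have expected squared norm $kd$. Hence
$$\frac1{kT}\sum_t\mathbb E\|Y_t(W^d_t)-V\|^2\le\frac{20d}h.\tag{6}$$

**Conclusion.** Put $U=\operatorname{sign}V$ and $\lambda=h^{-1/3}$. A coordinate of $V$ takes only odd values, each with probability at most $1/\sqrt d$. So it lies in $[-\lambda\sqrt d,\lambda\sqrt d]$ with probability at most $2\lambda$. Outside this event, a disagreement between $y^*_t$ and $U$ forces that coordinate of $Y_t(W^d_t)-V$ to exceed $\lambda\sqrt d$ in absolute value. By (6),
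$$\mathbb E\,\mathrm{dist}(y^*,U)\le2\lambda+\frac{20}{h\lambda^2}=22h^{-1/3}.$$

Let $q=s_T(W^0)$, and let $e(q,U)$ be the minimum of $\mathrm{dist}(y,U)$ over inputs $y$ that end in $q$. We have shown that $\mathbb E\,e(q,U)\le22h^{-1/3}$. Since $U$ is uniform and independent of $q$, the same bound holds for $e(q,-U)$. Some outcome therefore has $e(q,U)+e(q,-U)\le44h^{-1/3}$. ∎

### C.2. Proof of Theorem 5.2

Put $\eta=\gamma/4$, and fix $h$ with $22h^{-1/3}\le\eta$. Let $d$ be the largest odd integer with $T=h^{2d}\le\eta N/(50\tau^5)$. If $C_\gamma$ is large enough, then $T\ge\sqrt N$ and $\zeta\le\eta$.

Let $r=\lfloor\tau/3\rfloor$. Designate $r$ *row* wires, indexed by $i\in[r]$, and $2r$ *column* wires, indexed by $(j,\pm1)$ for $j\in[r]$. We use a single phase.

Given matrices $y_1,\dots,y_T\in\{\pm1\}^{r\times r}$, encode each $y_t$ by the $r^2$ pairs that join row $i$ to column $(j,y_t(i,j))$. Then append a *query* $(i,u)$, where $u\in\{\pm1\}^r$. For each $j$, the query joins column $(j,u_j)$ to label $1$ and column $(j,-u_j)$ to label $0$, each by $K=\lceil3rT/\eta\rceil$ pairs. It then reads row $i$.

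There are $r^2T+2rK\le\tau^2T/\eta$ pairs in total. So the stream has length at most $N$, and Lemma 4.1 applies to its harmonic solution. It gives $|(L_\Gamma\hat f)_a|\le\zeta$ for every wire $a$.

In $L_\Gamma$, a column has conductance $K$ to its assigned label and at most $2rT$ to the rows. Its value is thus within $(2rT+\zeta)/K\le\eta$ of that label. The value of row $i$ is within $\eta$ of the weighted average of its columns. Therefore
$$\Big|\hat f_i-\frac{|\{(t,j):y_t(i,j)=u_j\}|}{rT}\Big|\le2\eta.\tag{7}$$

Suppose the algorithm has memory at most $r^2d/h^3$. Running it on the encoded matrices gives a program as in Lemma 5.1, with $k=r^2$. Take the resulting $y,y',U$. By averaging, there is a row $i$ in which the fraction of disagreements of $y$ with $U$, plus that of $y'$ with $-U$, is at most $2\eta$.

Append the query $(i,U(i,\cdot))$ to both streams. The algorithm gives the same answer on both. By (7), one harmonic value is at least $1-\gamma$ and the other is at most $\gamma$, a contradiction. So the memory exceeds $r^2d/h^3=\Omega_\gamma(\tau^2\log N)$. ∎

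## D. Proof of Theorem 5.3

**The streams.** A *data phase* lists each pair $(a,b)$ with $a<b\le\tau$ some number of times between $1$ and $\tau$, in a fixed order. There are $\tau^{\binom\tau2}$ data phases. A *prefix* consists of the two labeled points and $L$ data phases.

A *query* $(i,u)$ has $i\in[\tau]$ and $u\in\{0,e_1,\dots,e_\tau\}\subset\{0,1\}^\tau$. It is a new phase that joins each wire $a$ once to the node labeled $u_a$, and then reads wire $i$.

Every phase has at most $\tau^3$ pairs, so Lemma 4.1 applies with $N=50\tau^6$. All weighted degrees of unlabeled nodes are at most $3\tau$. We show that any two distinct prefixes are separated by some query, with a gap of at least $\beta^{5+13L}$.

Call the first or last round of a phase a *boundary*. Its terminals are its $\tau$ points and the two labeled nodes. For each of the two streams, take the graph up to a boundary $R$ and form the Schur complement onto these terminals. Let $\Delta_R$ be the $\tau\times(\tau+2)$ matrix formed by the wire rows of the difference. Its rows sum to zero. Write $\|\Delta_R\|$ for its largest absolute entry.

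**Step 1: A difference is recorded.** Let $R$ be the last round of the last phase in which the prefixes differ. Apply Lemma 4.1(2) to the harmonic extension of the indicator of a terminal $b$. By (2), the $(a,b)$ entry of the Schur complement is within $\beta^4\zeta$ of $\beta^4(L_\Gamma)_{ab}$. Some such entry of $L_\Gamma$ differs by at least $2$ between the streams. Hence
$$\|\Delta_R\|\ge\beta^4(2-2\zeta)\ge\beta^4.$$

**Step 2: Harmonic extension is invertible.** Let $R^+$ be the first round of a phase, and let $R$ be either boundary of the preceding phase. Work in one stream, truncated after $R^+$. Given values $\varphi$ on the terminals of $R^+$, let $\psi$ be their harmonic extension, and let $Q\varphi$ be its restriction to the terminals of $R$. We claim that
$$\|Q\varphi\|_\infty\ge\beta^6\|\varphi\|_\infty.\tag{8}$$

Normalize $\|\varphi\|_\infty=1$. Let $m$ be the maximum of $|\psi|$ on the labeled nodes and the round just before $R^+$. By the maximum principle, $|\psi|\le m$ at all nodes before $R^+$.

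If $|\varphi|=1$ at a labeled node, then $m=1$. Otherwise $|\varphi|=1$ on some wire. Let $x$ be the point of that wire in the round just before $R^+$. Harmonicity at $x$ gives
$$\beta^5-\tau\beta^6\le\Big|\sum_{y\in R^+}w_{xy}\varphi(y)\Big|\le2\deg(x)\,m\le6\tau m.$$
In both cases $m\ge\beta^5/(12\tau)\ge2\beta^6$.

This proves (8) when $R$ is a last round. When $R$ is a first round, apply Lemma 4.1(1) to $\psi/m$ on the stream truncated before $R^+$. It gives $\|Q\varphi\|_\infty\ge(1-\zeta)m\ge\beta^6$.

**Step 3: The difference persists.** Suppose that the two streams agree from $R$ through $R^+$. Replace their graphs up to $R$ by the Schur complements. The resulting Laplacians $G,G'$ have the same nodes and differ only on the terminals of $R$.

Take values $\varphi,\varphi'$ on the terminals of $R^+$, where $\varphi'$ vanishes on the labeled nodes. Extend them harmonically to $\psi$ in $G$ and to $\psi'$ in $G'$. By (2), the Schur complements $H,H'$ at $R^+$ satisfy
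$$\varphi'^\top H\varphi=\psi'^\top G\psi,\qquad\varphi'^\top H'\varphi=\psi'^\top G'\psi.$$
Subtracting gives $\Delta_{R^+}=Q'^\top\Delta_RQ$. Here $Q$ is the map of Step 2 for the first stream. The $\tau\times\tau$ matrix $Q'$ is the map for the second stream, restricted to vectors that vanish on the labeled nodes.

By (8), both matrices are invertible, and the entries of their inverses are at most $\beta^{-6}$ in absolute value. Hence
$$\|\Delta_R\|\le(\tau+2)^2\beta^{-12}\|\Delta_{R^+}\|\le\beta^{-13}\|\Delta_{R^+}\|.$$
At most $L$ applications lead from the boundary of Step 1 to the first round of the query. The matrix $\Delta$ at that round does not depend on the query, and $\|\Delta\|\ge\beta^{4+13L}$.

**Step 4: A query detects it.** Put $v_u=(u,0,1)\in\mathbb R^{\tau+2}$ and $\theta=\max_{i,u}|e_i^\top\Delta v_u|$. Taking $u=0$ bounds the entries in the last column of $\Delta$ by $\theta$. Taking $u=e_b$ then bounds those in each wire column by $2\theta$. Since the rows sum to zero, $\|\Delta\|\le(2\tau+1)\theta\le3\tau\theta$.

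Append a query $(i,u)$ that attains $\theta$, and let $x$ be its last point. We apply both parts of Lemma 4.1 to the query phase.

- In the first stream, $|\hat f_a-u_a|\le\zeta$ for every wire. So on the terminals of the query's first round, $f$ is entrywise within $2\zeta$ of $v_u$.
- In the second stream, $g'_x/g'_x(x)$ equals $1$ at $x$, and is at most $\zeta$ at the last point of every other wire. So on the query's first round it is entrywise within $2\zeta$ of $e_i$.

Short-circuit both graphs up to that round and apply (1). Since $\zeta\le1/(48\tau^3)$ and $g'_x(x)\ge1/(3\tau)$,
$$|f(x)-f'(x)|\ge g'_x(x)\big(\theta-4\zeta\tau(\tau+2)\|\Delta\|\big)\ge\frac{\|\Delta\|}{18\tau^2}\ge\beta^{5+13L}.$$

**Counting.** Take
$$L=\min\Big\{\Big\lfloor\frac{\log(1/\varepsilon)}{19\log(1/\beta)}\Big\rfloor,\ \Big\lfloor\frac nN\Big\rfloor-1\Big\},$$
where the first term is infinite if $\varepsilon=0$. Since $\log(1/\beta)=\Theta(\log\tau)$, we have $L\ge1$ for a suitable $C_1$. The streams have length at most $(L+1)N\le n$, and $\beta^{5+13L}>2\beta^{19L}\ge2\varepsilon$. Two distinct prefixes on which all queries are answered correctly must therefore leave different memory states.

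For a randomized algorithm, use one sequence of coins for the prefix and an independent sequence for the query. For each prefix, all $\tau(\tau+1)$ queries succeed with probability at least $1-(\tau+1)/\tau^2>1/2$. So some fixed choice of coins succeeds on at least half of the prefixes. The memory is thus at least
$$L\binom\tau2\log\tau-1=\Omega\big(\min\{\tau^2\log(1/\varepsilon),\ n/\tau^4\}\big).\qquad∎$$

## E. Proofs for Section 5.3

**Proof of Proposition 5.4.** Put $\theta=100M$ and $q=\lfloor\chi/2\rfloor-1$. The domain consists of $z_0,z_1$ and two points $a,a'$ for each $a\in[q]$. Set
$$\mathrm{Sim}(a,z_1)=\theta^3,\qquad\mathrm{Sim}(a,a')=\theta^2,\qquad\mathrm{Sim}(a',z_0)=\theta,$$
symmetrically, and let all other similarities be $1$.

Present $z_0$ labeled $0$ and $z_1$ labeled $1$. Then present a set $A\subseteq[q]$ of size $M-2$, with its first $n_l-2$ elements labeled $1$ and the remaining $\tau$ unlabeled. Finally present an unlabeled point $a'$, which is adjacent to all $M$ earlier points.

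If $a\notin A$, then $f(a')\le M/\theta=0.01$. If $a\in A$, then $1-f(a)\le(\theta^2+M)/\theta^3\le2/\theta$, and so
$$1-f(a')\le\frac2\theta+\frac{\theta+M}{\theta^2}\le0.01.$$
The memory before the last arrival therefore determines $A$. It has at least $\log\binom q{M-2}=\Omega(M\log\chi)$ bits. ∎

**Proof of Theorem 5.5.** Put $\mu=\min\{n,\omega\}$. The hypotheses give $\tau n_l\le\mu$ and $\log\omega\le n$, so Theorem 3.1 yields the upper bound.

For the lower bound it suffices to obtain each of three terms separately, since their maximum is at least a third of their sum. Take $\kappa=6$, and note that $|\mathbb X_\tau|\le\chi$.

1. Apply Theorem 5.2 with $\gamma=0.01$ and $N=\lfloor\mu^{1/18}\rfloor$. For large $C$ we have $N\ge C_\gamma\tau^{10}$. Also $N\le n$, and the similarity ratio is $N^{18}\le\omega$. Thresholding an $\varepsilon$-accurate answer at $1/2$ solves the classification problem, so $S^*=\Omega(\tau^2\log\mu)$.
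2. If $\varepsilon>\tau^{-C_1}$, the previous bound is already $\Omega(\tau^2\log(1/\varepsilon))$. Otherwise apply Theorem 5.3. For large $C$ we have $(50\tau^6)^{18}\le\omega$ and $n\ge100\tau^6\log(1/\varepsilon)$, so again $S^*=\Omega(\tau^2\log(1/\varepsilon))$.
3. Proposition 5.4 gives $S^*=\Omega((n_l+\tau)\log\chi)$. ∎
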